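# Sharp Warm-Start Regret for In-Context Reinforcement Learning with a Value Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained value prior should make a new task cheaper to learn, yet the regret guarantee for SPICE (Berkes et al., 2026) has the same leading term for a perfect prior as for none. We introduce MACE, a gradient-free controller, and analyse it under the same evidence assumption. Suppose the prior recommends a suboptimal action in at most $m\ge1$ of the $S$ states. With $A$ actions, $T$ steps and noise level $\sigma$, MACE tuned to $m$ has regret $(1+o(1))\,\sigma\sqrt{2mAT}$ plus a term polylogarithmic in $T$. The $o(1)$ vanishes as $A\to\infty$ with $\log(S/m)=o(\sqrt A)$. This replaces $S$ by $m$ and leaves no logarithm in the leading term. We prove that the constant $\sqrt2$ is optimal when initial states are chosen adaptively. For unknown $m$, we determine the exact trade-off between the regret under a correct prior and under an incorrect one in contextual bandits, and show that MACE attains it.

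## 1 Introduction

In-context reinforcement learning (ICRL) adapts a pretrained model to a new task from interaction alone. SPICE (Berkes et al., 2026) combines a Gaussian prior on Q-values with temporal-difference (TD) targets and acts by an upper confidence rule. Its main guarantee, their Theorem 2, covers $K$ episodes of length $H$. It assumes targets that are unbiased for $Q_\star$ and $\sigma$-sub-Gaussian with $\sigma^2\le c_HH$, and states

$$
\mathbb E[\mathrm{Regret}_K]\le O\big(H\sqrt{SAK}\big)+\sum_{s,a}O\big(N^{\rm pri}_{s,a}\,|\mu^{\rm pri}_{s,a}-Q_\star(s,a)|\big). \tag{1}
$$

Here $\mu^{\rm pri}$ and $N^{\rm pri}$ are the prior means and pseudo-counts.

This bound leaves three gaps. First, the prior appears only as a cost, since a correct prior does not reduce the leading term. Second, the proof places a factor of order $\sqrt{(1+\max N^{\rm pri})\log(SAT)}$, with $T=KH$, inside the leading constant. Methods that avoid such logarithms are known to be optimal only up to a constant factor. Third, no lower bound shows what a wrong prior must cost.

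We close these gaps with MACE (**M**utation-**A**ssisted in-**C**ontext **E**xploration). Let $m$ count the states where the prior recommends a suboptimal action, and let $M\in[1,S]$ be the controller's guess for $m$. For every prior, the leading term of the regret of MACE is at most

$$
(1+o(1))\;\sigma\sqrt{\frac{AT}{2}}\left(\sqrt M+\frac{m}{\sqrt M}\right). \tag{2}
$$

Taking $M=S$ gives the rate in (1) without the logarithm, whatever the prior. Taking $M=m$ gives $\sigma\sqrt{2mAT}$, which we show is the minimax regret, constant included. We also show that the whole curve (2), for $M\le m$, cannot be improved.

## 2 Related Work

**Minimax regret in tabular RL.** Azar et al. (2017) reached the minimax rate up to logarithms, and Lee and Oh (2025) reduced the logarithms. Zamir et al. (2026) removed them for step-dependent transitions, proving $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$. Chen (2026) showed that $O(\sqrt{SAK})$ is unattainable for step-independent transitions and returns in $[0,1]$. These works use neither a prior nor the evidence assumption, so their setting differs from ours.

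**Bandits and expert advice.** Under the evidence assumption, the task becomes a tabular contextual bandit with adaptively chosen contexts. For tabular contextual bandits, running a minimax bandit algorithm (Audibert and Bubeck, 2009) in every state is the standard route to the order $\sqrt{SAT}$. The best constant we know for a single bandit with rewards in $[0,1]$ is $\sqrt{2AT}+O(A)$, due to Zimmert and Lattimore (2019), who allow adversarial rewards. For bounded targets and known $m$, EXP4 (Auer et al., 2002) can be run on the policies that differ from the prior in at most $m$ states. This gives $O(\sqrt{mAT\log(eSA/m)})$ and is the closest earlier upper bound.

**Advice and its price.** Golowich and Moitra (2022) study Q-learning with predicted values, and Cheung and Lyu (2024) study bandits with biased offline data. Lattimore (2015) characterises the price of favouring an arm up to constants. Marinov and Zimmert (2021) obtain a frontier of the same shape as (2), at the level of rates, for model selection in contextual bandits. Our lower bounds borrow their idea of an environment that moves on as the learner closes in on the best action.

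**Linear reinforcement schemes.** Our update is a linear reinforcement rule (Cross, 1973), whose mean flow is the replicator equation (Börgers and Sarin, 1997), combined with fixed-share mixing (Herbster and Warmuth, 1998). Related bandit rules are analysed by Gadat et al. (2018) and Zimmert and Marinov (2024). Our potential is motivated by classical calculations of fixation probability and mutation load (Haldane, 1927, 1937; Kimura, 1962). To our knowledge, the log-free dependence on $m$, the exact minimax constant and the exact trade-off are new.

## 3 MACE: In-Context Exploration by Mutation

Section 3.1 fixes the model, Section 3.2 measures the quality of the prior, and Section 3.3 gives the controller.

### 3.1 Method Overview

The task is an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$ and mean rewards in $[0,1]$. It runs for $K$ episodes, and $T=KH$. Each initial state may be chosen by an adversary who knows the MDP and the past. At time $t$ the controller is in state $s_t$ at step $h_t$. It plays $a_t$ and receives a target $y_t$, which then becomes part of the history.

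**Assumption 1 (TD evidence).**

(a) Given the history, $s_t$ and $a_t$, the variable $y_t-Q_{\star,h_t}(s_t,a_t)$ is centred and $\sigma$-sub-Gaussian.

(b) The gap $\Delta(s,a)=V_{\star,h}(s)-Q_{\star,h}(s,a)$ is the same at all steps $h$ where $s$ can occur.

Part (a) is Assumption 1 of Berkes et al. They write $Q_\star$ without a step index, which implies (b). Part (b) also holds whenever the step is included in the state.

Let $\pi_k$ be the possibly history-dependent policy of episode $k$. Telescoping the Bellman equation gives

$$
\mathbb E[\mathrm{Regret}_K]:=\mathbb E\sum_{k=1}^K\big(V_{\star,1}(s_1^k)-V_{\pi_k,1}(s_1^k)\big)=\mathbb E\sum_{t=1}^T\Delta(s_t,a_t). \tag{3}
$$

MACE keeps one action distribution per state and initialises it from the prior. Evidence moves the weight of the played action, while a small inflow of weight keeps the other actions available.

### 3.2 The Value Prior

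Let $\pi^{\rm pri}(\cdot\mid s)$ be any policy fixed before the task begins. For a SPICE prior, it can be the greedy policy of $\mu^{\rm pri}$ or the law of the maximiser of a prior sample.

**Definition 1 (Prior error).** Set

$$
m(s)=\pi^{\rm pri}\big(\{a:\Delta(s,a)>0\}\mid s\big),\qquad m=\sum_s m(s)\in[0,S].
$$

For a deterministic prior policy, we call $s$ *wrong* if $m(s)=1$. Miscalibration that leaves the recommended action optimal does not contribute to $m$.

### 3.3 Test-Time Fusion of Context and Prior

MACE is given $S,A,H,T,\sigma$ and a guess $M\in[1,S]$. Its parameters, whose numerical constants we have not optimised, are

$$
L=\log\frac{eSA}{M},\qquad \varepsilon=\Big(\frac{L^2}{A}\Big)^{1/4},\qquad \delta=\frac{\min\{1,\varepsilon\}}{100},\qquad \alpha=\frac{1}{2\cdot10^4\,\delta\sqrt A},
$$

$$
\lambda=(1+\varepsilon)\sqrt{\frac{MA}{2T}},\qquad \eta=\frac{2\lambda}{A\alpha},\qquad \rho=\frac{\delta M}{S},
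$$

$$
\ell=\log(2SAHT),\qquad B=1+\sqrt{2\ell},\qquad \zeta=\frac{\delta\alpha}{2B},\qquad n_0=\Big\lceil\frac{50\ell}{\zeta^2}\Big\rceil .
$$

**Step 1: Screening.** During the first $An_0$ visits to a pair $(s,h)$, play each action $n_0$ times in a fixed order and average its values of $y_t/\sigma$. Let $b_{s,h}$ be the largest average. Later visits to $(s,h)$ are *main rounds*.

**Step 2: Warm start.** When screening first finishes at some pair $(s,h)$ with state $s$, let $\mathcal A_s$ contain the actions whose average is at least $b_{s,h}-2\zeta/5$. Initialise a distribution on $\mathcal A_s$ by

$$
p_s(a)\;\propto\;(1-\rho)\,\pi^{\rm pri}(a\mid s)+\rho/A .
$$

**Step 3: Selection and mutation.** In a main round at $(s,h)$, draw $a_t\sim p_s$. Let $\xi$ be $y_t/\sigma-b_{s,h}$ clipped to $[-B,B]$. Set

$$
\tilde p(a)=p_s(a)+\mathbf 1\{a=a_t\}\min\Big\{\eta,\frac{p_s(a)}B\Big\}\,\xi+\frac{\eta\lambda}{A},\qquad a\in\mathcal A_s, \tag{4}
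$$

and replace $p_s$ by $\tilde p$ normalised. Every entry of $\tilde p$ is positive.

The following heuristic, with $\sigma=1$, explains the design; the proofs do not rely on it. Mutation costs about $\lambda$ per step. An action with small weight $x$ and net advantage $z$ takes over with probability about $2zx/\eta$. A missing optimal action is therefore found at rate $2z\lambda/A$, and it costs $z$ per step until then. The total is $A/(2\lambda)$ *for every* $z$. This suggests regret $\lambda T+mA/(2\lambda)$, which is (2).

## 4 Regret Bound of the MACE Algorithm

We first bound the regret at one state and then sum over states. Throughout, $C$ denotes a universal constant.

### 4.1 Bandit Setting

A single state $s$ is a bandit whose number of rounds $N(s)$ may depend on how learning is going. The next bound holds under any such dependence. Its proof is in Appendix A.

**Theorem 1 (Warm-start regret at one state).** *Under Assumption 1, if $T\ge CSA^2\log(SAT)$, then for every state $s$ MACE satisfies*

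$$
\mathbb E\sum_{t:\,s_t=s}\Delta(s,a_t)\le(1+C\varepsilon)\,\sigma\left(\sqrt{\frac{MA}{2T}}\;\mathbb E N(s)+\sqrt{\frac{AT}{2M}}\,\big(m(s)+\rho\big)\right)+CH^2A^2\log^2(SAT).
$$

Each visit pays a fixed exploration rate. A wrong recommendation adds a one-off charge that does not depend on the size of the error.

### 4.2 Extension to Markov Decision Processes

Summing over states gives our main result, proved in Appendix B.

**Theorem 2 (Sharp warm-start regret in finite-horizon MDPs).** *Under Assumption 1, for every $K\ge1$, every prior policy and every $M\in[1,S]$, MACE satisfies*

$$
\mathbb E[\mathrm{Regret}_K]\le(1+C\varepsilon)\,\sigma\sqrt{\frac{AT}{2}}\left(\sqrt M+\frac m{\sqrt M}\right)+CH^2SA^2\log^2(SAT),
$$

*where $\varepsilon=A^{-1/4}\sqrt{\log(eSA/M)}$.*

Write $\mathrm{Rem}$ for the last term. Two choices of $M$ show the effect of prior quality.

**Corollary 1 (Accurate priors).** *If $m\le M$, then*

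$$
\mathbb E[\mathrm{Regret}_K]\le(1+C\varepsilon)\,\sigma\sqrt{2MAT}+\mathrm{Rem}.
$$

When $\sigma^2\le c_HH$ and $\log(S/M)=O(\sqrt A)$, the leading term is $O(H\sqrt{MAK})$. This improves the stated rate in (1) by a factor $\sqrt{S/M}$. It also replaces the factor $\sqrt L$ of EXP4 by $1+C\sqrt L/A^{1/4}$.

**Corollary 2 (Arbitrary priors).** *With $M=S$,*

$$
\mathbb E[\mathrm{Regret}_K]\le\Big(1+C\frac{\sqrt{\log A}}{A^{1/4}}\Big)\frac{1+m/S}{2}\;\sigma\sqrt{2SAT}+\mathrm{Rem}.
$$

Since $\mathrm{Rem}=o(\sqrt K)$, for $\sigma^2\le c_HH$ this is $O(H\sqrt{SAK})$ plus a constant independent of both $K$ and the prior. For contextual bandits with rewards in $[0,1]$, Assumption 1 holds automatically with $y_t=r_t$ and $\sigma=1/2$. The leading term is then at most $(1+o(1))\sqrt{SAT/2}$.

## 5 Limits of Learning in Bandits

In this section and the next, the prior recommends the same action, called $0$, in every state. We first consider contextual bandits, where $H=1$ and the target is the reward. The proof is in Appendix C.

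**Theorem 3 (Exact price of trusting a prior).** *Let $H=1$. Fix an integer $m\ge1$, a real $M\in(0,m]$ and $\epsilon_0>0$. If $S$ and $A$ are large enough in terms of $(m,M,\epsilon_0)$, then for all sufficiently large $T$ the following hold.*

1. *Every controller has expected regret at least $(1-\epsilon_0)\sigma\sqrt{2mAT}$ on some instance with at most $m$ wrong states.*

2. *Suppose a controller has expected regret at most $\sigma\sqrt{MAT/2}$ on all instances with no wrong state. Then on some instance with at most $m$ wrong states, its expected regret is at least*

$$
(1-\epsilon_0)\,\sigma\sqrt{\frac{AT}2}\left(\sqrt M+\frac m{\sqrt M}\right).
$$

The guess $M$ therefore cannot be dispensed with. Any controller that matches the guarantee of MACE under a correct prior must, to leading order, pay as much under an incorrect one.

## 6 Limits of Learning in Markov Decision Processes

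When $m$ is large, the constant $\sqrt2$ is optimal at every horizon, including the case $m=S$. The proof is in Appendix D.

**Theorem 4 (Minimax lower bound).** *For every $\epsilon_0>0$ there is $n_1$ with the following property. If $A\ge n_1$ and $n_1\le m\le S$, then for all $H$ and $\sigma$ and all sufficiently large $K$, every controller has expected regret at least $(1-\epsilon_0)\sigma\sqrt{2mAT}$ on some instance with at most $m$ wrong states.*

Both lower bounds use instances that satisfy Assumption 1, and the controller may observe the rewards. These take the values $\frac12\pm\sigma$, so they lie in $[0,1]$ when $\sigma\le\frac12$. For larger $\sigma$, one may replace the rewards by their means and keep the targets. The bounds then apply to controllers that see only states and targets.

**Corollary 3 (Exact minimax regret).** *Let $\mathfrak R_K(m)$ be the minimax expected regret under Assumption 1 with at most $m\ge1$ wrong states. Let $A\to\infty$ with $\log(S/m)=o(\sqrt A)$. Suppose that either $m\to\infty$, or $H=1$ and $S\to\infty$. Then both*

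$$
\liminf_{K\to\infty}\frac{\mathfrak R_K(m)}{\sigma\sqrt{2mAT}}\qquad\text{and}\qquad\limsup_{K\to\infty}\frac{\mathfrak R_K(m)}{\sigma\sqrt{2mAT}}
$$

*tend to $1$.*

*Proof.* The upper bound is Corollary 1 with $M=m$. The lower bound follows from Theorem 4 for $m\ge n_1$, and from Theorem 3 for the finitely many smaller $m$. ∎

## 7 Discussion

MACE uses the prior as a starting distribution rather than as pseudo-observations. The cost of an error is then governed by the time mutation needs to restore the optimal action, however confident the prior was.

The results have limitations. We retain the evidence assumption of Berkes et al., which is strong when $H>1$. Our bounds concern a new controller, and we do not strengthen their gap-dependent bandit theorem. MACE needs $T$ and $\sigma$, and the sharp constant is asymptotic in $T$ and $A$. The lower bounds use adaptive initial states, and for $H>1$ they use step-dependent values with step-independent gaps. We do not determine the constant for initial states fixed in advance.

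## 8 Conclusion

With unbiased TD evidence, the leading regret of a warm-started controller is governed by the number of states where the prior errs. MACE attains the minimax value $\sigma\sqrt{2mAT}$ when that number is known. In contextual bandits it also attains the optimal trade-off when the number is unknown.

# Appendix

## A Proof of Theorem 1

**Proof Overview.** We (i) show that screening leaves small gaps and nearly centred targets; (ii) use a logarithmic potential to express the regret as $\lambda$ plus a multiple of a harmonic mean of the gaps; (iii) cancel that multiple with a second potential modelled on an extinction probability; and (iv) telescope.

Divide all targets, values and gaps by $\sigma$. Put $\theta=\eta/\delta$ and $\nu=\lambda/A=\theta\delta\alpha/2$. Since $L\ge1$, we have $\delta\ge A^{-1/4}/100$, and hence $\alpha\le\delta/2$. Moreover,

$$
\theta=4\cdot10^4(1+\varepsilon)\sqrt{\frac M{2T}},\qquad (1+\varepsilon)^2M\le2M+\frac{2ML}{\sqrt A}\le6S,\qquad \delta\zeta=\Omega\big(A^{-3/4}/B\big).
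$$

The hypothesis on $T$ therefore gives

$$
\delta\le\tfrac1{100},\qquad \alpha\le\tfrac\delta2,\qquad B\zeta=\tfrac{\delta\alpha}2,\qquad \tfrac2T\le\theta\le\delta\zeta\le\tfrac{\delta^2\alpha}2. \tag{5}
$$

Let $\mathcal E_t$ be the event that all screening averages completed before time $t$ are within $\zeta/5$ of their means. These events decrease with $t$, and $\mathcal E_t$ is determined before $a_t$ is drawn.

**Lemma 1 (Screening).** *We have $\Pr(\mathcal E_T^c)\le1/T$. Consider a main round $t$ at $(s,h)$ on $\mathcal E_t$. Write $\Delta_a=\Delta(s,a)$ and $\mu=V_{\star,h}(s)-b_{s,h}$. Then $\mathcal A_s$ contains every optimal action and $|\mu|\le\zeta$. For each $a\in\mathcal A_s$, conditionally on the past,*

$$
\Delta_a\le\zeta,\qquad \mathbb E[\xi\mid a]=\mu-\Delta_a+\omega_a\in[-2\zeta,2\zeta],\qquad |\omega_a|\le\theta/2,\qquad \mathbb E[\xi^2\mid a]\le1+\delta .
$$

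*Proof.* Each average uses $n_0$ conditionally sub-Gaussian noise terms collected at predictable times. Pad an incomplete sample with zeros. The Azuma–Hoeffding inequality bounds each failure probability by $2e^{-n_0\zeta^2/50}\le1/(SAHT)$. A union bound gives the first claim.

On $\mathcal E_t$ we have $|\mu|\le\zeta/5$. Optimal actions pass the test of Step 2, and every action that passes has $\Delta_a\le4\zeta/5$. The unclipped variable thus has mean $\mu-\Delta_a\in[-\zeta,\zeta]$ and second moment at most $1+\zeta^2$. Clipping does not increase the second moment. It changes the mean by at most $\int_{B-1}^\infty2e^{-u^2/2}\,du\le2e^{-\ell}\le\theta/2$. ∎

In Lemmas 2 to 5 we fix such a round and condition on the past. Vectors are indexed by $\mathcal A_s$, we write $p=p_s$, and a prime marks a value after the update. Define

$$
v_a=\frac{\theta}{\theta+\Delta_a},\qquad \chi_a=\mathbf 1\{\Delta_a=0\},\qquad g=\Big(1-\frac\nu\theta\sum_av_a\Big)_+ .
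$$

These depend only on $s$ and $\mathcal A_s$. The quantities that change with $p$ are

$$
R=\langle\Delta,p\rangle,\qquad w=\langle v,p\rangle,\qquad x=\langle\chi,p\rangle,\qquad u=\frac xw,\qquad J=\frac\theta w .
$$

We have $x\le w\le1$ and $\eta/w=\delta J$. Jensen's inequality and the identity $v_a\Delta_a=\theta(1-v_a)$ give

$$
J\le R+\theta\le2\zeta,\qquad \sum_ap_av_a\Delta_a=\theta(1-w). \tag{6}
$$

In particular, $\theta\le2\zeta w$.

Write $\tilde p=p+\eta D$. Then $D_a=\tilde\xi\,\mathbf 1\{a=a_t\}+\nu$, where $\tilde\xi=\min\{1,p_{a_t}/(\eta B)\}\,\xi$. Because $p_a(1-p_a/(\eta B))_+\le\eta B/4$, the reduced step size changes $\mathbb ED_a$ by at most $\eta B\zeta/2\le\delta\nu$. Hence

$$
\mathbb ED_a=p_a(\mu-\Delta_a+\omega_a)+\nu_a,\qquad|\nu_a-\nu|\le\delta\nu. \tag{7}
$$

**Lemma 2 (Harmonic potential).** *The function $\Psi=\eta^{-1}\log(1/w)$ satisfies*

$$
\mathbb E[\Psi'-\Psi]\le-R+(1+\delta)\lambda+(g+4\delta)J .
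$$

*Proof.* Normalisation gives

$$
\eta(\Psi'-\Psi)=\log\big(1+\eta\langle\mathbf 1,D\rangle\big)-\log\big(1+\delta J\langle v,D\rangle\big).
$$

By (7), the first logarithm has expectation at most $\eta\big(\mu-R+\theta/2+(1+\delta)\lambda\big)$.

For the second, (6), (7) and $\nu\sum_av_a\ge\theta(1-g)$ give

$$
\mathbb E\langle v,D\rangle\ge d_0:=(\mu+\theta/2)w-\theta(g+\delta).
$$

Note that $|d_0|\le6\zeta w\le w$. The centred variable $W=\langle v,D\rangle-\mathbb E\langle v,D\rangle$ satisfies $|W|\le2B$ and $\mathbb EW^2\le2w$.

Put $q=\delta J(d_0+W)$, so that $|q|\le6\delta\zeta B\le1/2$. By monotonicity, the second logarithm is at least $\log(1+q)\ge q-q^2$. Finally,

$$
\frac{\mathbb Eq}\eta=\mu+\frac\theta2-(g+\delta)J,\qquad \frac{\mathbb Eq^2}\eta\le\frac\eta{w^2}\cdot3w=3\delta J .
$$

Subtracting proves the lemma. ∎

It remains to pay for the term $gJ$. We do so by following $u$, the optimal actions' share of $w$.

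**Lemma 3 (Motion of the optimal share).** *If $g>0$, then $|u'-u|\le4\delta^2\alpha$ and*

$$
\mathbb E[u'-u]\ge\eta J\Big((1-2\delta)\frac{\delta\alpha}2+(g-9\delta)u\Big)-2\eta\theta u,
$$

$$
\mathbb E(u'-u)^2\le\delta\eta J\big((1+2\delta)u+3\delta^2\alpha\big).
$$

*Proof.* Let $f=\chi-uv$. Then $|f_a|\le v_a$ and $\langle f,p\rangle=0$. Also

$$
\sum_ap_a|f_a|=2wu(1-u)\le2wu,\qquad \sum_ap_af_a^2\le x(1-u)^2+u^2(w-x)\le wu .
$$

Normalisation does not affect $u$, so

$$
u'-u=\frac{\delta J\langle f,D\rangle}{1+\delta J\langle v,D\rangle}. \tag{8}
$$

Since $g>0$, we have $\nu\sum_av_a=\theta(1-g)\le\theta$. Therefore

$$
|\langle f,D\rangle|\le|\xi||f_{a_t}|+\theta,\qquad|\langle v,D\rangle|\le|\xi|v_{a_t}+\theta .
$$

Both are at most $2B$, and $2B\delta J\le2\delta^2\alpha\le\delta^3$. This proves the first claim. The same two bounds, with Lemma 1 and $\theta\le w$, give

$$
\mathbb E\langle f,D\rangle^2\le(1+\delta)wu+5\theta w,\qquad \mathbb E\big|\langle f,D\rangle\langle v,D\rangle\big|\le4wu+5\theta w. \tag{9}
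$$

At least one action in $\mathcal A_s$ is optimal. Hence (6) and (7) yield

$$
\begin{aligned}
\mathbb E\langle f,D\rangle&\ge u\theta(1-w)-\theta wu+(1-\delta)\nu-(1+\delta)u\theta(1-g)\\
&\ge(1-\delta)\nu+u\theta(g-\delta-2w).
\end{aligned}
$$

Replacing the denominator in (8) by $1$ causes an error of at most $2(\delta J)^2|\langle f,D\rangle\langle v,D\rangle|$. Using $(\delta J)^2w=\delta\eta J$ and $Jw=\theta$, we obtain

$$
\mathbb E[u'-u]\ge\eta J\Big((1-\delta)\frac{\delta\alpha}2-10\delta\theta+(g-9\delta)u\Big)-2\eta\theta u .
$$

Likewise, (8) and (9) give

$$
\mathbb E(u'-u)^2\le(1-\delta^3)^{-2}\,\delta\eta J\big((1+\delta)u+5\theta\big).
$$

Both claims now follow from $\theta\le\delta^2\alpha/2$. ∎

Set $\gamma=(g-14\delta)_+$ and $\kappa=2\gamma/\delta$, and define

$$
F(z)=\frac{e^{-z}}\alpha-4\log(1+z),\qquad \Gamma=\frac{F(\kappa u)-F(\kappa)}\eta .
$$

**Lemma 4 (Extinction potential).** $\ \mathbb E[\Gamma'-\Gamma]\le-(g-23\delta)J+2\theta/\alpha$.

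*Proof.* If $\gamma=0$, then $\Gamma\equiv0$ and $g\le14\delta$, so the claim holds. Assume $\gamma>0$ and put $z=\kappa u$. Let

$$
\phi(z)=\frac{e^{-z}}\alpha+\frac4{1+z},\qquad \psi(z)=\frac{e^{-z}}\alpha+\frac4{(1+z)^2}=\phi(z)-\frac{4z}{(1+z)^2}.
$$

The first two derivatives of $F$ are $-\phi$ and $\psi$. The function $\log\psi$ is $2$-Lipschitz on $[0,\infty)$, and $|z'-z|\le4\delta^2$. Thus $\psi\le(1+\delta)\psi(z)$ between $z$ and $z'$. Lemma 3 gives

$$
\mathbb E[z'-z]\ge\eta J\big((1-2\delta)\gamma\alpha+(g-9\delta)z\big)-2\eta\theta z,
$$

$$
\tfrac{1+\delta}2\,\mathbb E(z'-z)^2\le\eta J\gamma\big((1+4\delta)z+7\delta\alpha\big).
$$

Since $g-9\delta-(1+4\delta)\gamma\ge\delta$, Taylor's theorem yields

$$
\mathbb E[\Gamma'-\Gamma]\le-J\left\{\phi(z)\big((1-9\delta)\gamma\alpha+\delta z\big)+\frac{4\gamma z^2}{(1+z)^2}\right\}+2\theta z\phi(z).
$$

Both terms in braces are nonnegative. For $z\ge1$, the second is at least $\gamma$. For $z\le1$, the inequality $\delta/\alpha\ge2$ shows that the first is at least

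$$
(1-9\delta)\gamma\,e^{-z}(1+2z)\ge(1-9\delta)\gamma .
$$

To finish, note that $(1-9\delta)\gamma\ge g-23\delta$ and $z\phi(z)\le1/(e\alpha)+4\le1/\alpha$. ∎

**Lemma 5 (Combined potential).** *The function $\Phi=\Psi+\Gamma$ is nonnegative and satisfies*

$$
(1-27\delta)R\le(1+O(\delta))\lambda+\mathbb E[\Phi-\Phi'].
$$

*At the initial distribution of Step 2,*

$$
\Phi\le\big(1+O(\varepsilon+\varepsilon^2)\big)\frac A{2\lambda}\big(m(s)+\rho\big).
$$

*Proof.* Nonnegativity holds because $w,u\le1$ and $F$ is decreasing. Adding Lemmas 2 and 4 and using $J\le R+\theta$ gives

$$
\mathbb E[\Phi'-\Phi]\le-(1-27\delta)R+(1+\delta)\lambda+3\theta/\alpha .
$$

Here $\theta/\alpha=2\lambda/(A\delta\alpha^2)=O(\delta\lambda)$, which proves the first inequality.

Next, $w\ge x$ gives $\eta\Psi\le\log(1/x)\le(1-x)(1+\log(1/x))$. Convexity of $F$ and $u\ge x$ give

$$
\eta\Gamma\le(1-x)\big(F(0)-F(\kappa)\big)\le(1-x)\big(1/\alpha+4\log(1+2/\delta)\big).
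$$

All optimal actions survive screening. So initially $x\ge\rho/A$ and $1-x\le m(s)+\rho$. Both logarithms are then $O(L)$. The claim follows from $1/(\eta\alpha)=A/(2\lambda)$ and $\alpha L=O(\varepsilon^2/\delta)=O(\varepsilon+\varepsilon^2)$. ∎

**Proof of Theorem 1.** Let $I_t$ indicate that $t$ is a main round at $s$ and that $\mathcal E_t$ holds. It is determined before $a_t$ is drawn. The rounds with $I_t=1$ form an initial segment of the main rounds at $s$. After initialisation, $p_s$ changes only in main rounds at $s$. Lemma 5 therefore telescopes to

$$
(1-27\delta)\,\mathbb E\sum_tI_t\Delta(s,a_t)\le(1+O(\delta))\lambda\,\mathbb EN(s)+\big(1+O(\varepsilon+\varepsilon^2)\big)\frac A{2\lambda}\big(m(s)+\rho\big).
$$

Substitute $\lambda$ and multiply by $\sigma$ to restore the original units. Since $\delta\le\min\{1,\varepsilon\}/100$ and $(1+O(\varepsilon+\varepsilon^2))/(1+\varepsilon)\le1+O(\varepsilon)$, this gives the leading term of the theorem.

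In the original units, every gap is at most $H$. Screening at $s$ takes at most $HAn_0=O(HA^2\ell^2)$ rounds, and $\ell=O(\log(SAT))$ because $H\le T$. Rounds on which $\mathcal E_t$ fails contribute at most $HT\Pr(\mathcal E_T^c)\le H$. These costs give the additive term. ∎

## B Proof of Theorem 2

If $T<CSA^2\log(SAT)$, the trivial bound $\mathrm{Regret}_K\le T$ suffices. Otherwise, sum Theorem 1 over states and use (3), together with

$$
\sum_sN(s)=T,\qquad \sum_s\big(m(s)+\rho\big)=m+\delta M .
$$

The contribution of $\delta M$ is absorbed into the $\sqrt M$ term, because $(1+C\varepsilon)\delta=O(\varepsilon)$. ∎

## C Proof of Theorem 3

**Proof Overview.** We (i) bound how fast a strategy can collect evidence for a planted action; (ii) give a rule for leaving a correct state that imitates the rule for leaving a wrong one; and (iii) insert $m$ wrong states into a sequence of correct ones at a suitable moment. The notation of Appendix A is not used below.

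**Instances.** Let $n=A-1$, and call actions $1,\dots,n$ *candidates*. Every state is absorbing. Rewards are $r_t=\frac12+\sigma X_t$ with $X_t\in\{-1,1\}$, and targets are $y_t=r_t+V_{\star,h_t+1}(s_t)$. Gaps do not depend on the step, and Assumption 1(a) follows from Hoeffding's lemma.

Fix a small $z>0$. Under the law $P_0$, every candidate at a state has $\mathbb EX=-z$. Under $P_a$, the *planted* candidate $a$ has $\mathbb EX=z$ instead. Action $0$ has the same law in all cases. Put

$$
\beta=\log\frac{1+z}{1-z},\qquad d=\beta z .
$$

Then $d\ge2z^2$, and $d/z^2\to2$ as $z\to0$.

A *strategy* is a randomised rule for playing $t_0$ rounds at one state from the observed signs. Each pull of $a$ multiplies the likelihood ratio $dP_a/dP_0$ by $e^{\beta X}$. Given a threshold $b$, let $\tau_a$ be the first episode end at which this ratio is at least $b$. Let $\Lambda_a(t)$ be the ratio stopped at $\tau_a$. Define

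$$
\bar\Lambda(t)=\frac1n\sum_a\Lambda_a(t),\qquad G(t)=\frac1n\sum_{a:\,\tau_a\le t}\Lambda_a(t),\qquad Z(t)=\frac dn\,\#\{\text{candidate pulls up to }t\}.
$$

The process $G$ is nondecreasing and starts at $0$.

**Lemma 6 (Speed of search).** *For every $q>0$ and $\iota'\in(0,1)$ there is a threshold $b$ with the following property. Let $n$ be large in terms of $(q,\iota')$, let $z$ be small in terms of $H$, and let $dt_0\le qn$. Then, for every strategy:*

*(a) With $P_0$-probability at least $1-\iota'$, for all $t\le t_0$,*

$$
|\bar\Lambda(t)-1|\le\iota'\qquad\text{and}\qquad1-G(t)\ge e^{-Z(t)}-\iota'.
$$

*(b) Under $P_a$, the expected number of pulls of $a$ up to $\tau_a\wedge t_0$ is at most $\log(2b)/d$.*

*Proof.* Choose $b\ge e$ with $2(1+\log b)/b\le\iota'/2$. For small $z$ we have $H\beta\le\log2$, so $\Lambda_a\le2b$ at all times. Under $P_a$, each pull of $a$ up to $\tau_a$ raises $\log\Lambda_a$ by $d$ in expectation. This proves (b).

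Under $P_0$, a candidate pull has $\operatorname{Var}(e^{\beta X})=4z^2/(1-z^2)\le3d$ and $\operatorname{Var}(\beta X)\le3d$. Hence $\bar\Lambda$ is a martingale with final variance at most $12b^2q/n$. Let $Z_0\le Z$ be defined like $Z$, but counting only pulls of candidates not yet stopped. Then

$$
W=\frac1n\sum_a\log\Lambda_a+Z_0
$$

is a centred martingale with final variance at most $3q/n$. For large $n$, Doob's inequality shows that $|\bar\Lambda-1|$ and $|W|$ both stay below $\iota'/4$ with probability at least $1-\iota'$.

On this event $G\le2$, so at most a fraction $2/b$ of the candidates are stopped. Since $(\log y)/y$ decreases for $y\ge e$, they contribute at most $2(\log b)/b$ to $\frac1n\sum_a\log\Lambda_a$. Replace their ratios by $1$ and apply the AM–GM inequality:

$$
\bar\Lambda-G+\frac2b\ge\exp\Big(-Z-\frac{\iota'}4-\frac{2\log b}b\Big)\ge e^{-Z}-\frac{\iota'}4-\frac{2\log b}b .
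$$

With $\bar\Lambda\le1+\iota'/4$ and the choice of $b$, this proves (a). ∎

For the rest of this appendix, $H=1$ and action $0$ has $\mathbb EX=0$. The prior is then correct under $P_0$ and wrong under $P_a$. A *stay* is a run of consecutive rounds at a fresh state, and its *record* is its sequence of actions and signs. There are two kinds.

- A *planted stay* uses $P_a$ with $a$ uniform, and lasts $\tau_a\wedge t_0$ rounds.
- A *null stay* uses $P_0$. It draws an independent $U$ uniform on $(0,1)$, and lasts $D=\min\{t:G(t)\ge U\}\wedge t_0$ rounds.

**Lemma 7 (Imitation).** *Under the conditions of Lemma 6, the records of the two kinds of stay are within total variation distance $2\iota'$. Moreover, a null stay satisfies*

$$
\mathbb EZ(D)\ge\Pr(D<t_0)-\iota'',\qquad \iota''=2\iota'+\iota'\log(1+1/\iota').
$$

*Proof.* Divide the probability of each record by its probability as a path under $P_0$. The resulting ratios are:

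| Length of record | Null stay | Planted stay |
|---|---|---|
| $t<t_0$ | $(G(t)\wedge1)-(G(t-1)\wedge1)$ | $G(t)-G(t-1)$ |
| $t_0$ | $(1-G(t_0-1))_+$ | $\bar\Lambda(t_0)-G(t_0-1)$ |

In the first row, the planted ratio is at least the null ratio. In the second row it is nonnegative, and it falls short by at most $(1-\bar\Lambda(t_0))_+$. The distance is therefore at most $\mathbb E_0(1-\bar\Lambda(t_0))_+\le2\iota'$.

For the second claim, run the strategy for all $t_0$ rounds, independently of $U$. Given this path, $D<t_0$ has probability $p=G(t_0-1)\wedge1$, and $G(D)\ge U\wedge p$. On the event of Lemma 6(a), it follows that $Z(D)\ge-\log(1+\iota'-U\wedge p)$. The average of the right side over $U$ is

$$
-\log(1+\iota')+\int_0^p\frac{1-u}{1+\iota'-u}\,du\ \ge\ p-\iota'-\iota'\log(1+1/\iota').
$$

The complementary event loses at most $\iota'$ more. ∎

**Proof of Theorem 3.** Fix $\iota\in(0,1/100)$ and set

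$$
Y=\frac{2m}{\iota^2},\qquad z=Y\sqrt{\frac nT},\qquad t_0=\Big\lfloor\frac{\iota T}m\Big\rfloor,\qquad q=3Y^2,\qquad N_0=\Big\lceil\frac{3Y^2}\iota\Big\rceil .
$$

Choose $\iota'$ so that $\iota''\le\iota$ and $4mY\iota'\le\iota$. Then take $S>m(N_0+1)$, then $n$ large, and finally $T$ large. Lemmas 6 and 7 apply to each stay, conditionally on the past.

*The null environment.* All states are correct and are presented in uniformly random order. The adversary runs $N_0$ *windows*, each made of $m$ null stays. If time remains, it uses one further state. For the analysis, let the controller play action $0$ after time $T$, so that all windows are defined.

Let $\Xi$ be $z$ times the number of candidate pulls. The expected regret is $\sigma\mathbb E\Xi$. Write $\mathbb E\Xi=x\sqrt{nT}$, and note that $x\le Y$.

Let $N$ count the windows that begin within the first $T$ rounds. Their total length is at most $(1+\iota)T$, so at most $2m/\iota$ of their stays have full length $t_0$. Whether a window is counted is decided before it begins. Summing Lemma 7 over these stays gives

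$$
\frac\beta n\,\mathbb E\Xi\ge(1-\iota)\,m\,\mathbb EN-\frac{2m}\iota .
$$

Since $\beta\le2(1+\iota)z$ for large $T$,

$$
\mathbb EN\le\frac{1+\iota}{1-\iota}\cdot\frac{Y(2x+\iota)}m\le3Y^2. \tag{10}
$$

By Markov's inequality, $N<N_0$ with probability at least $1-\iota$. In that case the windows cover all $T$ rounds.

*Choosing a window.* Let $D_i\le\iota T$ be the number of rounds of window $i$ among the first $T$. Let $\bar D_i$ be its conditional mean given the history before that window. Then $\bar D_i>0$ exactly when $i\le N$. The martingale $\sum_i(D_i-\bar D_i)$ has variance at most $\mathbb E\sum_iD_i^2\le\iota T^2$.

Draw an independent $U'$ uniform on $(0,T)$. Let $I$ be the first $i$ with $\bar D_1+\dots+\bar D_i\ge U'$. Expressions involving $I$ are read as $0$ if there is no such index. Then

$$
\Pr(I\text{ exists})=\frac1T\,\mathbb E\Big[T\wedge\sum_i\bar D_i\Big]\ge1-\iota-\sqrt\iota\ge1-2\sqrt\iota .
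$$

Given the whole history, $I=i$ has probability at most $\bar D_i/T$. Hence $\mathbb E[1/\bar D_I]\le\mathbb EN/T$. The event $\{I=i\}$ is determined by $U'$ and the history before window $i$. The Cauchy–Schwarz inequality now gives

$$
\mathbb ED_I=\mathbb E\bar D_I\ge(1-2\sqrt\iota)^2\,\frac T{\mathbb EN}. \tag{11}
$$

*The planted environment.* Make a uniformly random set of $m$ states wrong, with independent uniform planted actions. The adversary computes $I$ by the same rule. In window $I$ it runs planted stays at the wrong states, in random order. At all other times it acts as before, using the correct states in random order.

By symmetry, each new state label is uniform among the unused labels in both environments. Only the $m$ stays of window $I$ have different conditional laws. By Lemma 7, the two joint laws of $U'$ and the history are within total variation distance $2m\iota'$.

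In a wrong state, action $0$ has gap $\sigma z$ and each unplanted candidate has gap $2\sigma z$. The sum of the gaps, divided by $\sigma$, is therefore

$$
\Xi+zD_I-2z\,\#\{\text{pulls of planted actions}\}.
$$

The variable $\Xi+zD_I$ lies in $[0,2zT]$. Its mean thus differs between the two environments by at most $4m\iota'zT\le\iota\sqrt{nT}$. By Lemma 6(b), the subtracted term has mean at most $m\log(2b)/z$, which is at most $\iota\sqrt{nT}$ for large $n$.

Combining these bounds with (10) and (11), and writing $x'=x+\iota/2$, we obtain

$$
\frac{\mathbb E[\mathrm{Regret}]}{\sigma\sqrt{nT}}\ge x+(1-6\sqrt\iota)\frac m{2x+\iota}-2\iota\ge(1-6\sqrt\iota)\Big(x'+\frac m{2x'}\Big)-3\iota .
$$

Some fixed choice of wrong states and planted actions attains at least this average.

The function $x'\mapsto x'+m/(2x')$ has minimum $\sqrt{2m}$. Taking $\iota$ small and $A$ large proves part 1.

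Under the hypothesis of part 2, $x\le\sqrt{MA/(2n)}$, so $x'\le\sqrt{M/2}+\iota$ for large $n$. The same function is continuous, decreases on $(0,\sqrt{m/2}\,]$, and equals $(\sqrt M+m/\sqrt M)/\sqrt2$ at $\sqrt{M/2}$. Taking $\iota$ small and $A$ large proves part 2. ∎

## D Proof of Theorem 4

**Proof Overview.** The adversary presents $m$ wrong states in turn and leaves each one as its planted action begins to stand out. Lemma 6 shows that each stay lasts at least about $n/d$ rounds on average, almost all of them suboptimal.

Use the instances of Appendix C with general $H$. In states $1,\dots,m$, give action $0$ mean $\mathbb EX=-z$ and plant independent uniform candidates. All other states are correct and are never visited. The visited states share the same $V_{\star,h}$, so the targets reveal nothing beyond the signs.

Fix $\iota\in(0,1/4)$. Choose $q$ with $e^{-q/2}\le\iota/2$, and put $\iota'=\iota/(6q)$. Define $z$ by

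$$
T=(1-2\iota)\,\frac{mn}d,
$$

so that $z\to0$ as $K\to\infty$. Let $t_0$ be the largest multiple of $H$ with $dt_0\le qn$. For large $K$ we have $dt_0\ge qn/2$.

For $i=1,\dots,m$ in order, the adversary starts episodes in state $i$ for $D_i=\tau_a\wedge t_0$ rounds, where $a$ is the action planted there. Afterwards it remains in state $m$. Extend the controller arbitrarily beyond time $T$, so that every $D_i$ is defined.

Given the past, the next planted action is uniform. For $t<t_0$, a change of measure and Lemma 6(a) give

$$
\Pr(D_i>t\mid\text{past})=\mathbb E_0\big[\bar\Lambda(t)-G(t)\big]\ge e^{-dt/n}-3\iota'.
$$

Summing over $t$,

$$
\mathbb E[D_i\mid\text{past}]\ge\frac nd\big(1-e^{-q/2}-3q\iota'\big)\ge(1-\iota)\frac nd .
$$

Also $D_i\le qn/d$. Chebyshev's inequality for the associated martingale gives

$$
\Pr\Big(\sum_iD_i<T\Big)\le\frac{q^2}{\iota^2m}\le\iota
$$

once $m$ is large. Outside this event, all $T$ rounds belong to the $m$ stays.

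Every unplanted action has gap $2\sigma z$. By Lemma 6(b), for large $n$,

$$
\mathbb E[\mathrm{Regret}_K]\ge2\sigma z\Big((1-\iota)T-\frac{m\log(2b)}d\Big)\ge(1-2\iota)\,2\sigma zT .
$$

As $K\to\infty$,

$$
2zT=(1+o(1))\sqrt{2d}\,T=(1+o(1))\sqrt{2(1-2\iota)\,mnT}.
$$

Some fixed choice of planted actions attains at least this average. The thresholds on $m$ and $n$ depend only on $\iota$, so taking $\iota$ small proves the theorem. ∎
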